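# Explicit Convergence Rate of Randomly Shifted Nonexpansive Iterations in Any Finite-Dimensional Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $\zeta=T(\zeta)+v$, where $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive for an arbitrary norm. The averaged iteration for this equation includes ADMM in the Euclidean case, and value iteration for stochastic games in a non-Euclidean one. We assume nothing more about $T$, but we let $v$ be random, for instance uniform on a ball of radius $\sigma$. Outside an event of probability $\delta$, a solution of norm at most $R$, if there is one, satisfies an error bound on the ball of radius $2R$ with constant $K=O(n^3R/(\sigma\delta))$. The iteration started at the origin then halves its distance to the solution every $O(1+K^2)$ steps. Over all norms, this value of $K$ is optimal up to a factor $O(n^2)$. As an application, value iteration finds exactly optimal strategies in smoothed polynomial time for ergodic turn-based stochastic games with a bounded number of random states, inverse-polynomial transition probabilities and independent unimodal rewards.

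## I. Introduction

Let $\|\cdot\|$ be any norm on $\mathbb R^n$ and let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive for this norm. Given $v\in\mathbb R^n$, we wish to solve
$$\zeta=T(\zeta)+v \tag{1}$$
by the averaged (Krasnoselskii–Mann) iteration
$$\zeta_{k+1}=\tfrac12\big(\zeta_k+T(\zeta_k)+v\big). \tag{2}$$

With the Euclidean norm, (2) covers the Alternating Direction Method of Multipliers (ADMM) [2]. With the maximum norm, or its quotient by the constant vectors, it covers value iteration for Markov decision processes and stochastic games [3]. When (1) is solvable, the residual of (2) is $O(1/\sqrt k)$ [4]. The distance to the solution admits no worst-case rate at all.

For distributed ADMM, Iutzeler, Bianchi, Ciblat and Hachem [1] proved linear convergence at a rate given by a spectral radius $\alpha<1$. Apart from convexity, their assumptions on the costs concern a single point, the minimizer. These assumptions make the iteration differentiable at its limit, with a nondegenerate derivative. The authors expected the technique to apply more widely.

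Rademacher's theorem suggests that such one-point assumptions should hold for *typical* instances of (1), in any norm. This alone gives no iteration count, since $\alpha$ could be extremely close to one and the linear regime could start arbitrarily late.

The main contribution of this paper is to rule out both difficulties, in the sense of smoothed analysis [5]. When $v$ is slightly random, (2) converges linearly from the start with high probability. Its halving time is polynomial in the dimension and in the ratio between the size of the solution and the size of the noise. The bound is uniform over all nonexpansive maps and all norms. It concerns the solution of the perturbed equation, which is regarded as the input.

The proof has two steps. First, when $T$ is linear, we bound the norm of $(I-T)^{-1}$ by a determinant. For nonlinear $T$, this determinant is the Jacobian of an injective map, so the derivative of the solution with respect to $v$ is small on average.

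Second, we pass from this average to an error bound valid at all distances and in all directions. A direct covering argument would lose a factor exponential in $n$. We instead attach a cone-shaped function to each violation of the error bound, and integrate by parts along the rays of these cones. Nonexpansiveness keeps the apexes far away, which makes the loss polynomial.

Three ingredients have classical antecedents. The determinant bound is a half-plane relative of Schäffer's inequality [6], and uses the standard device of cancelling poles by a Blaschke product. Estimating the variation of a monotone map through Minty's parametrization is done in [7]. The use of star-shaped cells goes back to Kneser's work on parallel sets [8].

In Euclidean spaces, qualitative generic linear convergence of the proximal point method follows from the results of Mignot [9] and Rockafellar [10]. Recent local results for splitting methods use conditions such as strict complementarity [11]. Probabilistic bounds logarithmic in the accuracy are known for perturbed matrix games [12], random linear programs [13] and perturbed smooth minimization [14]. A different smoothed model, for maps that need not be nonexpansive, is studied in [15].

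Our focus is on general norms. There, Hochart [16] established generic uniqueness of the solution of (1), without a rate. Akian *et al.* [17] obtained linear convergence of (2) for stochastic games under irreducibility conditions. For the maximum norm, Chen, Li and Yannakakis [18] reach a small residual with polynomially many queries, but without a polynomial bound on the running time.

The closest works on games are those of Loff and Skomra [20], [21], who prove smoothed polynomial bounds for *deterministic* games. A smoothed bound that also covered ergodic games with a bounded number of random positions had been announced in [19] and later retracted (see [20]). Corollary 3 proves such a bound for unimodal reward densities. It does not subsume [20], [21], which allow other densities and, in [21], arbitrary graphs.

Section II gives the assumptions and the algorithms, and Section III the main result. Special cases are treated in Section IV. Section V contains the proof, and Section VI concludes.

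## II. Assumptions, algorithm description

### A. Assumptions and condition number

We write $B_r$ for the closed ball of radius $r$ about the origin. Matrices and linear forms carry the induced norms.

**Assumption 1.** $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 2.** The vector $v$ has a density $p$, and for some $\tau>0$ the function $p_\tau(x)=\sup_{\|h\|<\tau}p(x+h)$ satisfies $\int p_\tau\le3$.

We use three instances of Assumption 2.

* **(a)** If $v$ is uniform on a ball of radius $\sigma$, take $\tau=\sigma/n$. Indeed, $\int p_\tau\le(1+\tau/\sigma)^n\le e$.
* **(b)** For the maximum norm, let the coordinates of $v$ be independent, with unimodal densities bounded by $\phi$. Then $\int p_\tau\le(1+2\tau\phi)^n$, so $\tau=1/(2n\phi)$ works. This includes Gaussian noise with any mean.
* **(c)** The quotient of the maximum norm on $\mathbb R^n/\mathbb R\mathbf 1$ is $\operatorname{sp}(x)=\frac12(\max_i x_i-\min_i x_i)$. The class of the vector in (b) satisfies Assumption 2 for this norm, with the same $\tau$. Indeed, a class with $\operatorname{sp}(h)<\tau$ has a representative with $\|h\|_\infty<\tau$, and $\int p(x+h+c\mathbf 1)\,dc\le\int p_\tau(x+c\mathbf 1)\,dc$.

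Put $F=I-T$, so that (1) reads $F(\zeta)=v$. Define
$$\kappa_R(v)=\sup\Big\{\frac{\|\zeta-\zeta_\star\|}{\|F(\zeta)-v\|}\ :\ \zeta_\star\in B_R,\ F(\zeta_\star)=v,\ \zeta\in B_{2R}\setminus\{\zeta_\star\}\Big\},$$
with $\kappa_R(v)=0$ if (1) has no solution in $B_R$. This is the best constant with which the residual controls the distance to the solution. The set $\{\kappa_R>K\}$ is the image under $F$ of a relatively open subset of $B_R$, hence is measurable.

### B. An illustration

Take the maximum norm, and let $T$ clip each coordinate to $[-R/2,R/2]$. Let $v$ be uniform on $[-\sigma,\sigma]^n$ with $\sigma\le R/2$. The solution has coordinates $v_i+\operatorname{sign}(v_i)R/2$, so it lies in $B_R$.

Replacing its $i$-th coordinate by $-\operatorname{sign}(v_i)R/2$ moves it by more than $R$, but creates a residual of only $|v_i|$. Hence $\kappa_R(v)>R/\min_i|v_i|$. With $\tau=\sigma/n$, this gives
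$$\mathbb P(\kappa_R(v)>K)\ \ge\ 1-\exp\Big(-\frac{R}{\tau K}\Big). \tag{3}$$
Moreover, (2) started at $0$ needs at least $R/(2\min_i|v_i|)$ steps to come within $R/4$ of the solution. So one cannot bound the iteration count for every $v$, or even in expectation.

### C. The algorithms

Iteration (2) has no parameter. When a bound $K\ge1$ on $\kappa_R$ is available, one can also use the following restarted form of Halpern's anchoring scheme [24].

> **Anchored iteration (one epoch).** Given $y_0$, perform $\lceil17K\rceil$ steps of
> $$y_{j+1}=\Big(1-\frac1{8K}\Big)\big(T(y_j)+v\big)+\frac1{8K}\,y_0 .$$
> The last point is the $y_0$ of the next epoch.

## III. Main result

Set $C=5\cdot10^5$. We have not tried to optimize this constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R>0$.*

*i) For every $K>0$,*
$$\mathbb P\big(\kappa_R(v)>K\big)\le\frac{C\,n^2R}{\tau K}.$$

*ii) Let $\delta\in(0,1)$ and $K=\max\{1,Cn^2R/(\tau\delta)\}$. Outside an event of probability at most $\delta$, if (1) has a solution $\zeta_\star\in B_R$, then iteration (2) started at $0$ satisfies*
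$$\|\zeta_k-\zeta_\star\|\le 2^{-\lfloor k/\lceil21K^2\rceil\rfloor}R\qquad\text{for all }k\ge0,$$
*and the anchored iteration started at $0$ is within $2^{-j}R$ of $\zeta_\star$ after $j$ epochs.*

*iii) Almost surely, if (1) has a solution $\zeta_\star$, then it is unique, $T$ is differentiable at $\zeta_\star$, and the spectral radius $\alpha$ of $\frac12(I+DT(\zeta_\star))$ is less than one. In that case, for every initial point of (2),*
$$\limsup_{k\to\infty}\frac1k\log\|\zeta_k-\zeta_\star\|\le\log\alpha .$$
*Moreover,*
$$\mathbb E\Big[(1-\alpha^2)^{-1/2}\,\mathbb 1_{\{v\in F(B_R)\}}\Big]\le\frac{24R}{\tau}.$$

Item i) is the core of the theorem. By (3), no bound valid for all norms can improve it by more than a factor $O(n^2)$. Item iii) is the counterpart of the rate bound of [1], with randomness replacing the assumptions made there at the minimizer.

## IV. Special cases

### A. Bounded maps

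If $T$ takes its values in $B_1$ and $\|v\|\le1$, Brouwer's theorem gives a solution in $B_2$. Instance (a) then yields a statement with no condition on the solution.

**Corollary 1.** *Let $T:\mathbb R^n\to B_1$ be nonexpansive, and let $v$ be uniform on $B_\sigma$ with $\sigma\le1$. With probability at least $1-\delta$, for every $\varepsilon\in(0,1/2)$, the anchored iteration comes within $\varepsilon$ of the solution of (1) after*
$$O\Big(\frac{n^3}{\sigma\delta}\log\frac1\varepsilon\Big)$$
*steps. Each step uses one evaluation of $T$ and $O(n)$ arithmetic operations.*

This applies to every self-map of $[-1,1]^n$ that is nonexpansive for the maximum norm, after composing it with coordinatewise clipping.

### B. Distributed ADMM

We use the setting of [1]. The function $f(x)=\sum_j f_j(x(j))$ is a sum of proper, lower semicontinuous, convex costs. The injective matrix $M$ copies each agent's variable to its clusters, and the orthogonal projection $P$ averages within clusters. The network is connected, so $Mx\in\operatorname{ran}P$ exactly when all agents agree.

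For $c\in\operatorname{ran}P$ and $b=(I-P)Ma$, consider
$$\min\ f(x)+\langle c,z\rangle\quad\text{subject to}\quad Mx+b=z,\quad z\in\operatorname{ran}P .$$
This is the consensus problem with each $f_j$ translated by $a(j)$ and with a linear term added.

Let $J(y)=M\operatorname{argmin}_x\{f(x)+\frac\rho2\|Mx-y\|_2^2\}$, which is firmly nonexpansive. After one step, the ADMM multiplier satisfies $P\lambda_k=c$. The vector $\zeta_k=z_k-\lambda_k/\rho-b$ then obeys
$$Mx_{k+1}=J(\zeta_k),\qquad \zeta_{k+1}=(I-P)\zeta_k+(2P-I)J(\zeta_k)-b-c/\rho .$$
This is (2) with $T=(2P-I)(2J-I)$ and $v=-2(b+c/\rho)$.

The vector $v$ ranges over $X=\operatorname{ran}M+\operatorname{ran}P$, which $T$ preserves. The component of $\zeta_k$ orthogonal to $X$ is constant and does not affect $x_k$. Theorem 1 therefore applies on $X$, with no differentiability or curvature assumption on the costs.

When $v=0$ and the assumptions of [1] hold, the derivative of $J$ at the fixed point is the matrix $Q$ of that paper. Then $\frac12(I+DT)=(I-2P)(I-P-Q)$, whose spectral radius on $X$ is the rate found there.

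### C. Concurrent stochastic games

Consider a zero-sum game with $n\ge2$ states and finite action sets, in which the players move simultaneously. Its Shapley operator is
$$T_0(u)_i=\operatorname{val}_{a,b}\Big[r_i(a,b)+\sum_j\pi_{i,a,b}(j)\,u_j\Big],$$
where $\operatorname{val}$ is the value of a matrix game. Add $v_i$ to all rewards in state $i$. For $\gamma\in(0,1]$, the optimality equation is
$$T_0(\gamma u)+v=u+\lambda\mathbf 1. \tag{4}$$
If $\gamma=1$, then $\lambda$ is the mean payoff and $u$ is a bias vector. If $\gamma<1$, then $u+\lambda\mathbf 1/(1-\gamma)$ is the discounted value.

The map $T_0$ preserves order and commutes with the addition of constants. Hence $T(u)=T_0(\gamma u)$ is nonexpansive on $(\mathbb R^n/\mathbb R\mathbf 1,\operatorname{sp})$, and (4) is (1) in that space. Instance (c) gives the following.

**Corollary 2.** *Let the $v_i$ be independent, with unimodal densities bounded by $\phi$. Fix $\gamma\in(0,1]$, $R>0$ and $\delta\in(0,1)$, and put $K=\max\{1,2Cn^3\phi R/\delta\}$. Outside an event of probability at most $\delta$, if (4) has a solution with $\operatorname{sp}(u)\le R$, then the averaged value iteration (2) started at $0$ satisfies*
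$$\operatorname{sp}(\zeta_k-u)\le2^{-\lfloor k/\lceil21K^2\rceil\rfloor}R .$$

The transition probabilities and the discount factor enter only through $R$. No irreducibility is required.

### D. Turn-based stochastic games

Now each of the $n$ states belongs to one player, and there are $m\ge2$ actions in total. Action $a$ is available in exactly one state, and has reward $r_a$ and transition law $\pi_a$.

For $\zeta\in\mathbb R^m$, let $V(\zeta)_i$ be the maximum or the minimum of $\zeta_a$ over the actions of state $i$, according to its owner. Actions attaining it are called *greedy*. With $T(\zeta)_a=\langle\pi_a,V(\zeta)\rangle$, the mean-payoff optimality equation is
$$T(\zeta)+r=\zeta+\lambda\mathbf 1 . \tag{5}$$
It is solvable whenever the value does not depend on the initial state [22], in particular for ergodic games. Greedy strategies for a solution are optimal.

**Corollary 3.** *Let the $r_a$ be independent, with unimodal densities bounded by $\phi$. Fix $R>0$ and $\delta\in(0,1)$, and put $K=\max\{1,4Cm^3\phi R/\delta\}$. Run (2) with $v=r$ and $\zeta_0=0$.*

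*i) Outside an event of probability at most $\delta$, if (5) has a solution with $\operatorname{sp}(\zeta)\le R$, then the greedy strategies for $\zeta_k$ are optimal for all*
$$k\ge\lceil21K^2\rceil\,\lceil\log_2(8m\phi R/\delta)\rceil .$$

*ii) Let $\ell$ be the number of states having a non-deterministic action, and let $\beta$ be the smallest positive transition probability. Almost surely, every solution of (5) satisfies $\operatorname{sp}(\zeta)\le3n\beta^{-\ell}\max_a|r_a|$.*

The proof is in the Appendix. For ergodic games with rewards in $[-1,1]$, exact optimal strategies are thus obtained, with probability $1-\delta$, after a number of steps polynomial in $m$, $\phi$, $1/\delta$ and $\beta^{-\ell}$.

## V. Proof of Theorem 1

For $\varepsilon\ge0$, put $F_\varepsilon=F+\varepsilon I=(1+\varepsilon)I-T$. Assumption 1 gives
$$\varepsilon\|x-y\|\le\|F_\varepsilon(x)-F_\varepsilon(y)\|\le(2+\varepsilon)\|x-y\|. \tag{6}$$
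For $\varepsilon>0$, the map $F_\varepsilon$ is onto by the contraction principle, so it is a bi-Lipschitz bijection. We first bound the derivative of its inverse on average. We then prove the error bound for $F_\varepsilon$, uniformly in $\varepsilon$, and finally let $\varepsilon\to0$.

We use the following standard facts about Lipschitz maps [23]. They are differentiable almost everywhere, and the derivative vanishes almost everywhere on any given level set. Lipschitz maps from $\mathbb R^n$ to itself send null sets to null sets and obey the area formula.

### A. Preliminary results

The first lemma replaces $p$ by a Lipschitz weight.

**Lemma 1.** *The function $\omega(x)=\sup_u p(u)\,(1-2\|u-x\|/\tau)_+$ is Lipschitz and satisfies $p\le\omega$. For $\|h\|\le\tau/2$,*
$$\omega(x)\le p_\tau(x+h),\qquad|\omega(x+h)-\omega(x)|\le\frac2\tau\,p_\tau(x)\,\|h\| .$$

*Proof.* Taking $u=x$ gives $p\le\omega$. A point $u$ that contributes to $\omega(x)$ or to $\omega(x+h)$ is at distance less than $\tau$ from both $x$ and $x+h$. This gives the two inequalities. Finally, $p(u)\operatorname{vol}(B_\tau)\le\int p_\tau\le3$ for every $u$. Hence $p_\tau$ is bounded and $\omega$ is Lipschitz. ∎

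The second lemma is an integration by parts for a maximum of cones.

**Lemma 2.** *Let $\Psi(v)=\max_i\{s_i-\|v-c_i\|\}$, for finitely many $s_i\in\mathbb R$ and $c_i\in\mathbb R^n$. Let $c(v)=c_i$ for the smallest maximizing index $i$. For $v\ne c(v)$, put*
$$\xi(v)=\frac{c(v)-v}{\|c(v)-v\|}.$$
*Then $\Psi(v+h\xi(v))=\Psi(v)+h$ for $0\le h\le\|c(v)-v\|$. Moreover, let $\Phi\ge0$ be Lipschitz, compactly supported, and zero wherever $v=c(v)$. Then*
$$\int D\Phi(v)\,\xi(v)\,dv\le(n-1)\int\frac{\Phi(v)}{\|v-c(v)\|}\,dv .$$

*Proof.* Let $U_i$ be the set where the smallest maximizing index is $i$. Move $v\in U_i$ a distance $h$ towards $c_i$. The $i$-th function increases by exactly $h$, and every other one by at most $h$. This proves the first claim, and shows that $U_i$ is star-shaped about $c_i$.

In polar coordinates $v=c_i+\varrho e$ with $\|e\|=1$, Lebesgue measure is the product of $\varrho^{n-1}d\varrho$ and a measure on the unit sphere. If $U_i$ is nonempty, each ray meets it in an interval with endpoints $0$ and some $\bar\varrho\le\infty$. On this interval $D\Phi\,\xi=-\partial_\varrho\Phi$. Since $\Phi(c_i)=0$ and $\Phi\ge0$,
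$$-\int_0^{\bar\varrho}\partial_\varrho\Phi\;\varrho^{n-1}d\varrho\le(n-1)\int_0^{\bar\varrho}\frac{\Phi}{\varrho}\,\varrho^{n-1}d\varrho .$$
Integrate over $e$ and sum over $i$. ∎

### B. The linear case and the average derivative

**Lemma 3.** *Let $A$ be a real invertible matrix with $\|e^{-tA}\|\le1$ for all $t\ge0$. Then, for every $s>0$,*
$$\|A^{-1}\|\,|\det A|\le\frac2s\,|\det(A+sI)| .$$

*Proof.* Fix a real vector $x$ and a real linear form $y$, both of norm one. By Cramer's rule,
$$\langle y,(A+zI)^{-1}x\rangle=\frac{N(z)}{\det(A+zI)},$$
where $N$ is a polynomial of degree less than $n$. For $\operatorname{Re}z>0$, the left side equals $\int_0^\infty e^{-zt}\langle y,e^{-tA}x\rangle\,dt$. Its modulus is therefore at most $1/\operatorname{Re}z$.

Consider $g(z)=N(z)/\det(A+(s-z)I)$. The eigenvalues of $A$ have nonnegative real parts, so $g$ is holomorphic on $\operatorname{Re}z<s$. It tends to zero at infinity.

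On the line $\operatorname{Re}z=s/2$ we have $s-z=\bar z$. As $A$ is real, $|\det(A+\bar zI)|=|\det(A+zI)|$, and hence $|g|\le2/s$ on this line. The maximum principle in the half-plane to its left gives $|g(0)|\le2/s$. Since $N(0)=\langle y,A^{-1}x\rangle\det A$, maximizing over $x$ and $y$ proves the claim. ∎

**Lemma 4.** *Let $\varepsilon\ge0$ and $r>0$. Let $B_r'$ be the set of points of $B_r$ where $DF_\varepsilon$ exists and is invertible. Then*
$$\int_{B_r'}\|DF_\varepsilon(\zeta)^{-1}\|\;|\det DF_\varepsilon(\zeta)|\;\omega(F_\varepsilon(\zeta))\,d\zeta\le\frac{12r}\tau .$$

*Proof.* Since $\|DT(\zeta)\|\le1$, the matrix $A=DF_\varepsilon(\zeta)$ satisfies $\|e^{-tA}\|\le e^{-(1+\varepsilon)t}e^{t}\le1$. Take $s=\tau/(2r)$. For $\zeta\in B_r$ we have $\|s\zeta\|\le\tau/2$, so Lemma 1 gives $\omega(F_\varepsilon(\zeta))\le p_\tau(F_{\varepsilon+s}(\zeta))$. By Lemma 3, the integral is at most
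$$\frac2s\int|\det DF_{\varepsilon+s}(\zeta)|\;p_\tau(F_{\varepsilon+s}(\zeta))\,d\zeta=\frac2s\int p_\tau\le\frac{12r}\tau .$$
The equality holds because $F_{\varepsilon+s}$ is a bi-Lipschitz bijection. ∎

### C. The regularized case

Fix $\varepsilon>0$ and put $S=F_\varepsilon^{-1}$. After a change of variables, Lemma 4 with radius $2r$ reads
$$\int_{\{\|S(v)\|\le2r\}}\|DS(v)\|\,\omega(v)\,dv\le\frac{24r}\tau . \tag{7}$$

**Lemma 5.** *For $r,K>0$, let $E_\varepsilon$ be the set of $v$ such that $\|S(v)\|\le r$ and*
$$\|w-S(v)\|>K\|F_\varepsilon(w)-v\|\quad\text{for some }w\in B_r .$$
*Then $\int_{E_\varepsilon}p\le\frac C2\,n^2r/(\tau K)$.*

*Proof.* The defining inequality is strict, so we may restrict $w$ to a countable dense subset of $B_r$. By monotone convergence, it suffices to treat the set $E$ obtained by restricting $w$ to a finite family $(w_i)$.

**Step 1: the cones.** Put $t=12n/K$ and $\Lambda=25n/K$, so that $\Lambda\ge2t+1/K$. For $v,q\in\mathbb R^n$, define
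$$c_i(q)=F_\varepsilon(w_i)+t(w_i-q),\qquad \Psi_i(v,q)=\Big(t+\frac1K\Big)\|w_i-q\|-\|v-c_i(q)\| .$$
Let $\psi_i(v)=\Psi_i(v,S(v))$, and put $\Psi=\max_i\Psi_i$ and $\psi=\max_i\psi_i$. The variable $q$ is a frozen substitute for $S(v)$: for fixed $q$, the function $\Psi(\cdot,q)$ has the form required by Lemma 2.

The triangle inequality gives
$$\psi_i(v)\ge\frac{\|w_i-S(v)\|}K-\|F_\varepsilon(w_i)-v\| .$$
Therefore $\psi>0$ on $E$.

On the other hand, $v-c_i(S(v))=F_{\varepsilon+t}(S(v))-F_{\varepsilon+t}(w_i)$. By (6), this vector has norm at least $t\|w_i-S(v)\|$. Consequently,
$$\psi_i(v)\le\frac{\|w_i-S(v)\|}K\le\frac{\|v-c_i(S(v))\|}{12n}. \tag{8}$$

Write $a=a(v,q)=\Lambda\|q-S(v)\|$. By the choice of $\Lambda$,
$$|\Psi_i-\psi_i|\le a,\qquad|\Psi-\psi|\le a,\qquad\|c_i(q)-c_i(S(v))\|\le a . \tag{9}$$
Let $c(v,q)$ and $\xi(v,q)$ be the apex and the direction that Lemma 2 associates with $\Psi(\cdot,q)$. Applying (8) and (9) to the maximizing index gives
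$$\|v-c(v,q)\|\ge12n(\Psi-a)-a\ge12n(\Psi-2a). \tag{10}$$

**Step 2: the test functions.** Define
$$\theta(v)=\omega(v)\min\{1,(2-\|S(v)\|/r)_+\},\qquad G=\big(\min\{\Psi-2a,\ 22a-\Psi\}\big)_+ ,$$
and
$$\Phi_q(v)=\theta(v)\,G\,a^{-n},$$
with $\Phi_q(v)=0$ when $a=0$. The weight $\theta$ is Lipschitz and compactly supported, and $\theta\ge p$ on $E$. For $a>0$, let
$$\eta(v,q)=\begin{cases}+1&\text{if }2a\le\Psi<12a,\\-1&\text{if }12a\le\Psi\le22a,\\0&\text{otherwise.}\end{cases}$$
Thus $\eta$ records on which side of the tent $G$ the value $\Psi$ lies. By (9),
$$\eta\ne0\quad\Longrightarrow\quad a\le\psi\le23a\ \text{ and }\ G\le\min\{10a,\psi\}. \tag{11}$$

We claim that $\Phi_q$ is Lipschitz for almost every $q$. Its only possible singularity is at $v_0=F_\varepsilon(q)$, where $a$ vanishes, so it suffices to show that $\Phi_q=0$ near $v_0$.

If $\psi(v_0)\ne0$, this follows from (11) and continuity. For almost every $v_0$ with $\psi(v_0)=0$, the Lipschitz function $\psi$ has derivative zero at $v_0$. Then $\psi(v)=o(\|v-v_0\|)=o(a)$ as $v\to v_0$, and (11) applies again. The exceptional points $v_0$ correspond to a null set of points $q=S(v_0)$. This proves the claim.

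**Step 3: integration in $v$.** Fix such a $q$. Consider a point $v$, other than $v_0$ and the apexes, at which $S$, $\theta$ and $\Phi_q$ are differentiable. If $\eta=0$, then $\Phi_q$ vanishes near $v$.

Otherwise, move from $v$ to $v+h\xi$ with $h\downarrow0$. Then $\Psi$ increases by exactly $h$, while $a$ changes by at most $\Lambda\|DS(v)\|h+o(h)$. As a function of $(\Psi,a)$, the tent $G$ has right derivative at least $\eta$ in $\Psi$, and is $22$-Lipschitz in $a$. Using (11), we obtain in both cases
$$D\Phi_q\,\xi\ \ge\ a^{-n}\Big[\theta\eta-|\eta|\Big((22+10n)\Lambda\,\theta\,\|DS\|+\psi\,\|D\theta\|\Big)\Big].$$

By (10), $G\le\|v-c(v,q)\|/(12n)$. In particular, $\Phi_q$ vanishes where $v=c(v,q)$. Lemma 2 now gives
$$\int\theta\,\eta\,a^{-n}dv\le\int|\eta|\,a^{-n}\Big[\frac\theta{12}+32n\Lambda\,\theta\,\|DS\|+\psi\,\|D\theta\|\Big]dv . \tag{12}$$

**Step 4: integration in $q$.** For fixed $v$, the map $q\mapsto a$ sends the measure $a^{-n}dq$ to $c_0\,da/a$. The constant $c_0=n\operatorname{vol}(B_1)\Lambda^{-n}$ does not depend on $v$.

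If $\psi(v)\le0$, then $\eta(v,\cdot)=0$ by (11). If $\psi(v)>0$, then (11) gives
$$\int|\eta|\,a^{-n}dq\le c_0\log23 .$$
By (9), $\eta=+1$ whenever $3a\le\psi<11a$, while $\eta=-1$ forces $11a\le\psi\le23a$. Hence, for $\psi(v)>0$,
$$\int\eta\,a^{-n}dq\ge c_0\Big(\log\frac{11}3-\log\frac{23}{11}\Big)=c_0\log\frac{121}{69}.$$

The bracket in (12) does not depend on $q$, and is bounded with compact support. We may therefore integrate (12) in $q$ and apply Fubini's theorem. Since $\log\frac{121}{69}-\frac1{12}\log23>\frac1{11}\log23$, the first term of the bracket is absorbed by the left side, and
$$\int_{\{\psi>0\}}\theta\ \le\ 11\int_{\{\psi>0\}}\Big[32n\Lambda\,\theta\,\|DS\|+\psi\,\|D\theta\|\Big]. \tag{13}$$

**Step 5: conclusion.** On the support of $\theta$ we have $\|S\|\le2r$, so $\psi\le3r/K$ there by (8). Lemma 1 and (7) give
$$\int\theta\,\|DS\|\le\frac{24r}\tau,\qquad\int\|D\theta\|\le\frac2\tau\int p_\tau+\frac1r\cdot\frac{24r}\tau\le\frac{30}\tau .$$
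Substituting in (13),
$$\int_Ep\le\int_{\{\psi>0\}}\theta\le11\,(19200\,n^2+90)\,\frac r{\tau K}\le\frac C2\,\frac{n^2r}{\tau K}.\qquad∎$$

### D. The general case

*Proof of i).* Suppose that $\kappa_R(v)>K$. Choose $\zeta_\star\in B_R$ and $\zeta\in B_{2R}$ with $F(\zeta_\star)=v$ and $\|\zeta-\zeta_\star\|>K\|F(\zeta)-v\|$. By (6),
$$\|F_\varepsilon^{-1}(v)-\zeta_\star\|\le\varepsilon^{-1}\|v-F_\varepsilon(\zeta_\star)\|=\|\zeta_\star\|,$$
so $F_\varepsilon^{-1}(v)\in B_{2R}$.

Take $r=2R$ in Lemma 5. If $v\notin E_\varepsilon$, the triangle inequality through $F_\varepsilon^{-1}(v)$ gives
$$\|\zeta-\zeta_\star\|\le K\|F_\varepsilon(\zeta)-v\|+K\|F_\varepsilon(\zeta_\star)-v\|\le K\|F(\zeta)-v\|+3K\varepsilon R .$$
This fails for small $\varepsilon$. Thus $v\in E_\varepsilon$ for all small $\varepsilon$, and i) follows from Fatou's lemma and Lemma 5.

*Proof of ii).* By i), we may assume that $\kappa_R(v)\le K$. Consider a starting point at distance $d\le R$ from $\zeta_\star$. The ball of radius $d$ about $\zeta_\star$ lies in $B_{2R}$ and is invariant under $T+v$. In particular, the distance to $\zeta_\star$ never increases along (2).

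We use the theorem of Cominetti, Soto and Vaisman [4]. For a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, the residual after $k$ averaged steps with weight $\frac12$ is at most $2\Delta/\sqrt{\pi k}$. Here $\Delta=2d$, so the distance to $\zeta_\star$ after $k$ steps is at most $4Kd/\sqrt{\pi k}$. For $k\ge21K^2$, this is at most $d/2$. Repeating the argument proves the first claim.

An anchored epoch iterates a contraction of ratio $1-1/(8K)$ that preserves the same ball. Its fixed point $y$ lies in that ball and satisfies
$$\|F(y)-v\|=\frac{\|y_0-T(y)-v\|}{8K}\le\frac d{4K}.$$
Hence $\|y-\zeta_\star\|\le d/4$. The epoch ends within $2de^{-17/8}\le d/4$ of $y$, so it halves the distance to $\zeta_\star$.

*Proof of iii).* By i), almost surely $\kappa_R(v)<\infty$ for every positive integer $R$. This gives uniqueness. By the preceding argument, it also gives convergence from every initial point.

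The image under $F$ of the set where $F$ is not differentiable is null. By the area formula, so is the image of $\{\det DF=0\}$. Thus, almost surely, $D=DT(\zeta_\star)$ exists and $I-D$ is invertible.

Every eigenvalue $\mu$ of $D$ satisfies $|\mu|\le1$ and $|1-\mu|\ge1/\|(I-D)^{-1}\|$. Since $|1+\mu|^2+|1-\mu|^2\le4$, we get $\alpha<1$ and
$$(1-\alpha^2)^{-1/2}\le2\,\|DF(\zeta_\star)^{-1}\| .$$
The bound on the expectation follows from the area formula, the inequality $p\le\omega$, and Lemma 4 with $\varepsilon=0$.

Finally,
$$\zeta_{k+1}-\zeta_\star=\tfrac12(I+D)(\zeta_k-\zeta_\star)+o(\|\zeta_k-\zeta_\star\|).$$
Given $\alpha'>\alpha$, choose a norm in which $\frac12(I+D)$ has operator norm less than $\alpha'$. In this norm, the error eventually contracts by $\alpha'$ at every step. Letting $\alpha'\downarrow\alpha$ completes the proof of Theorem 1. ∎

## VI. Conclusion

For a nonexpansive map on any finite-dimensional normed space, a random additive shift can replace the regularity assumptions usually made to obtain a linear rate. The resulting iteration bound holds with high probability, and is polynomial in the dimension, the inverse noise level and the size of the solution.

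Two questions remain open here. We do not know whether the factor $n^2$ separating Theorem 1 from (3) is necessary. The theorem also says nothing when (1) has no solution, which for games is the case of a value that depends on the initial state.

## References

[1] F. Iutzeler, P. Bianchi, Ph. Ciblat, W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085.

[2] J. Eckstein, D. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.* 55, 1992.

[3] L. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci.* 39, 1953.

[4] R. Cominetti, J. Soto, J. Vaisman, "On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.* 199, 2014.

[5] D. Spielman, S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM* 51, 2004.

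[6] J. J. Schäffer, "Norms and determinants of linear mappings," *Math. Z.* 118, 1970.

[7] G. Alberti, L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.* 230, 1999.

[8] M. Kneser, "Über den Rand von Parallelkörpern," *Math. Nachr.* 5, 1951.

[9] F. Mignot, "Contrôle dans les inéquations variationnelles elliptiques," *J. Funct. Anal.* 22, 1976.

[10] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.* 14, 1976.

[11] L. Ding, H. Lu, J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054.

[12] I. Anagnostides, T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis," arXiv:2410.21636.

[13] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728.

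[14] D. Cortild, C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282.

[15] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, "Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method," arXiv:2501.10884.

[16] A. Hochart, "An accretive operator approach to ergodic zero-sum stochastic games," arXiv:1708.05632.

[17] M. Akian, S. Gaubert, U. Naepels, B. Terver, "Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration," arXiv:2305.02458.

[18] X. Chen, Y. Li, M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," *STOC*, 2024.

[19] E. Boros, K. Elbassioni, M. Fouz, V. Gurvich, K. Makino, B. Manthey, "Stochastic mean payoff games: smoothed analysis and approximation schemes," *ICALP*, 2011.

[20] B. Loff, M. Skomra, "Smoothed analysis of deterministic discounted and mean-payoff games," arXiv:2402.03975.

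[21] B. Loff, M. Skomra, "Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph," arXiv:2610.22149.

[22] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations," *Math. Oper. Res.* 5, 1980.

[23] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[24] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.* 73, 1967.

## Appendix: Proof of Corollary 3

The map $T$ preserves order and commutes with the addition of constants. Theorem 1 therefore applies on $\mathbb R^m/\mathbb R\mathbf 1$, with $\tau=1/(2m\phi)$. In particular, (5) almost surely has at most one solution modulo constants. The same holds for the game obtained by deleting one action from a state that has several.

*The gap between actions.* Fix $g>0$ and an action $b$ of a state $i$ with several actions. Consider the event that (5) has a solution $\zeta$ for which some action other than $b$ is greedy at $i$, and $|\zeta_b-V(\zeta)_i|\le g$.

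On this event, deleting the coordinate $\zeta_b$ gives a solution for the game without $b$. By uniqueness in that game, $\lambda$ and the class of $V=V(\zeta)$ modulo constants are almost surely determined by the rewards other than $r_b$. But
$$\zeta_b-V_i=r_b-\lambda+\langle\pi_b,V\rangle-V_i .$$
So $r_b$ must lie in an interval of length $2g$ determined by the other rewards, which has probability at most $2g\phi$.

By a union bound, outside an event of probability $2mg\phi$, the greedy action of each state beats its other actions by more than $g$. Letting $g\to0$ shows that almost surely there are no ties.

*Proof of i).* Take $g=\delta/(4m\phi)$, and apply Theorem 1-ii) with $\delta/2$. The two exceptional events have total probability at most $\delta$. For the stated values of $k$, we have $\operatorname{sp}(\zeta_k-\zeta)\le g/2$. The difference of any two coordinates of $\zeta_k$ is then within $g$ of the corresponding difference for $\zeta$. Hence $\zeta_k$ and $\zeta$ have the same greedy actions.

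*Proof of ii).* We may assume that the solution $\zeta$ is unique modulo constants and has no ties. Let $\Pi$ be the transition matrix of the greedy actions, and let $\bar r$ be their reward vector. Put $W=\max_a|r_a|$.

If $\Pi h=h$, then $(\zeta_a+s\langle\pi_a,h\rangle)_a$ also solves (5) for small $s$, because the greedy actions do not change. Uniqueness forces $h$ to be constant. Thus $\Pi$ has a single recurrent class, and some state $o$ is reachable from every state.

A shortest path to $o$ has fewer than $n$ steps and probability at least $\beta^\ell$. The expected hitting time of $o$ is therefore at most $n\beta^{-\ell}$ from every state.

Equation (5) gives $V=\bar r-\lambda\mathbf 1+\Pi V$. Averaging against the stationary law yields $|\lambda|\le W$. Stopping the chain at $o$ then yields $|V_i-V_o|\le2Wn\beta^{-\ell}$ for all $i$. Finally,
$$\zeta_a+\lambda-V_o=r_a+\langle\pi_a,V-V_o\mathbf 1\rangle ,$$
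so $\operatorname{sp}(\zeta)\le W+2Wn\beta^{-\ell}\le3Wn\beta^{-\ell}$. ∎
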